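# Optimal Cost Exponents of MIMO Amplify-and-Forward Precoding for Networked Control Systems with a Kalman Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the MIMO amplify-and-forward (AF) precoding problem of Zhang, Lau and Zhang. A sensor sends the state of a linear plant with nondegenerate Gaussian noise over a Rayleigh fading channel to a Kalman filter that knows the effective channel. The cost is the average squared estimation error plus a price on the AF gain. We determine the exponent of the optimal cost as the slot duration $\tau$ tends to zero with all other parameters fixed. If every plant mode is strictly unstable, the optimal cost is $\tau^{4/9}$ up to logarithmic factors. Otherwise it is $(\tau/\log(1/\tau))^{1/3}$ up to constant factors. Closed-form stationary precoders attain both rates, and the converses cover all causal precoders for this receiver. In the first case, every full-gain event-driven threshold precoder costs at least a constant times $\tau^{1/3}/\log(1/\tau)$. The $\mathcal O(\tau)$ optimality gap previously stated for that structure therefore fails for such plants, and our precoder improves on the structure by a factor of at least $\tau^{-1/9+o(1)}$.

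## I. Introduction

### A. Background

In a wireless networked control system (NCS), the sensor must balance estimation accuracy against communication cost. In [1], Zhang, Lau and Zhang formulate MIMO AF precoding as an average cost Markov decision process. Its state consists of the estimation error, the Kalman covariance and the channel. Their solution is event-driven: the sensor is either silent or uses full gain on the strongest eigenchannel, according to a threshold given by a priority function [1, Theorem 3]. They state that its cost is within $\mathcal O(\tau)$ of the optimum, provided that the priority function solves a partial differential equation, grows at most quadratically and yields a stabilizing policy [1, Theorem 2]. The optimal cost itself is not determined there.

Several related designs are driven by the covariance rather than the realized error. In [2], the authors obtain a water-filling precoder for an energy harvesting sensor by minimizing a Lyapunov drift. In [3], the authors schedule sensors over MIMO fading channels by approximate dynamic programming. AF power allocation is studied in [4], and continuous-time gain design and scheduling in [5], [6]. Event triggers driven by the observed signal are studied in [7], [8] for other channel models. To our knowledge, no earlier work determines the order of the optimal cost in [1].

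### B. Our Contribution

We keep the model, receiver and cost of [1], with positive definite plant noise covariance. Let $\ell=\log(1/\tau)$, and call a plant *fully unstable* if all its continuous-time eigenvalues have positive real part. As $\tau\to0$, we prove the following.

- For a fully unstable plant, the optimal cost lies between constant multiples of $\tau^{4/9}\ell^{-1/3}$ and $\tau^{4/9}\ell^{60}$. The upper bound is achieved by a new *error-dithering* precoder.
- For every other plant, the optimal cost has order $(\tau/\ell)^{1/3}$.
- For a fully unstable plant, neither the structure in [1] nor any rule driven only by the covariance and the channel can beat the exponent $1/3$.

The proofs adapt several known ideas. These are the decay of small moments under multiplicative noise [9], on-off transmission at channel peaks [10], the control effort needed to confine a Brownian motion [11], self-normalized martingales [12], and the weak-type inequality for the square function [13]. We prove the versions that we need.

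*Notations:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. $M_+$ is the positive part of a symmetric matrix $M$. Positive constants $c,C$ may change from line to line. They depend on the fixed system parameters, but not on $\tau$ or the policy. We write $u\lesssim v$ for $u\le Cv$, and $\tau$ is always sufficiently small. For a random sequence, $\langle X\rangle=\limsup_{N\to\infty}N^{-1}\sum_{n\le N}\mathbb E X_n$.

## II. System Model

### A. Stochastic MIMO Plant

A continuous-time plant with drift matrix $\widetilde A\in\mathbb R^{L\times L}$ is sampled with period $\tau$:
$$x_{n+1}=Ax_n+Bu_n+w_n,\qquad A=e^{\widetilde A\tau}.$$
The noises $w_n\sim\mathcal N(0,W)$ are i.i.d., with $W=\int_0^\tau e^{\widetilde As}\widetilde We^{\widetilde A^Ts}ds$.

**Assumption 1 (Plant Model).** $\widetilde W\succ0$, the pair $(A,B)$ is controllable, and the controller knows $x_0$.

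### B. MIMO Fading Channel

The sensor applies a precoder $F_n\in\mathbb C^{N_t\times L}$, and the controller receives
$$y_n=H_nF_nx_n+z_n\in\mathbb C^{N_r}.$$

**Assumption 2 (Channel Model).** $L\le\min\{N_t,N_r\}$. The entries of all $H_n$ and $z_n$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the plant noise.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for the eigenvalues of $H_n^\dagger H_n$.

### C. State Estimator at the Controller

As in [1, Problem 1], the controller knows $H_nF_n$ and computes $\hat x_n$ by the augmented complex Kalman recursion. Let $\Sigma_n$ and $\Lambda_n$ be its prior and posterior covariance matrices, and put
$$\Delta_n=x_n-\hat x_n,\quad m_n=A\Delta_{n-1},\quad e_n=m_n+w_{n-1},\quad Y_n=\Sigma_n^{-1},\quad Z_n=\Lambda_n^{-1}.$$
In information form, with $\Delta_0=0$ and $\Lambda_0=0$, the recursion is
$$Z_n=Y_n+J_n,\qquad Z_n\Delta_n=Y_ne_n-\zeta_n,\qquad \Sigma_{n+1}=A\Lambda_nA^T+W.\tag{1}$$
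Here $J_n=2\,\mathrm{Re}(F_n^\dagger H_n^\dagger H_nF_n)$ and $\zeta_n=2\,\mathrm{Re}(F_n^\dagger H_n^\dagger z_n)$. The control is $u_n=\Psi\hat x_n$, where $A+B\Psi$ is Schur stable, as it is for the LQG gain in [1].

**Remark 1 (Role of the Receiver).** If $F_n$ depends on the error, $\hat x_n$ need not be the conditional mean, and $\Lambda_n$ need not be the true error covariance. The vector $\Delta_n$ is still the actual error of the receiver. All our results concern this receiver.

## III. MIMO AF Precoding Problem Formulation

**Definition 1 (Precoding Policy).** A policy $\Omega$ chooses $F_n$, subject to $\|F_n\|_F^2\le\bar F$, from $x_0$, the noises $(w_k,z_k)_{k<n}$, the channels $(H_k)_{k\le n}$ and independent randomness. It is *stationary* if $F_n$ is a fixed function of $(\Delta_{n-1},\Sigma_n,H_n)$. It is *admissible* if $\sup_n\mathbb E|x_n|^2<\infty$.

Since $x_{n+1}=(A+B\Psi)x_n-B\Psi\Delta_n+w_n$, admissibility follows from $\sup_n\mathbb E|\Delta_n|^2<\infty$.

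**Problem 1 (Precoding Optimization).** For fixed $S\succ0$, $\lambda>0$ and $\bar F>0$, find
$$\theta^*=\inf_\Omega\theta(\Omega),\qquad \theta(\Omega)=\big\langle\Delta^TS\Delta+\lambda\|F\|_F^2\big\rangle .$$

This is the normalization in [1, Theorem 2]. Our lower bounds hold for all policies, and our upper bounds use admissible stationary ones. The results are therefore the same whichever of these classes defines $\theta^*$.

**Definition 2 (Baseline Structures).**

- A *full-gain threshold policy* fixes a threshold in $[0,\infty]$ before seeing $H_n$. If $\sigma_1$ exceeds it, then $\|H_nF_n\|_F^2=\bar F\sigma_1$. Otherwise $F_n=0$.
- An *error-blind policy* uses only the channel history and independent randomness. In particular, it may use $\Sigma_n$.

The policy in [1, Theorem 3] is a full-gain threshold policy for every choice of the priority function.

We record some consequences of (1). Let $T_n=\mathrm{Tr}\,Z_n$ and $W'=A^{-1}WA^{-T}$. Both $W$ and $W'$ lie between $c\tau I$ and $C\tau I$, and $A^TY_{n+1}A=(\Lambda_n+W')^{-1}$. Hence
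$$\frac{Z_n}{1+C\tau T_n}\preceq A^TY_{n+1}A\preceq Z_n(I+c\tau Z_n)^{-1},\tag{2}$$
$$Y_{n+1}m_{n+1}=\Gamma_nZ_n\Delta_n,\qquad \Gamma_n:=Y_{n+1}A\Lambda_n=A^{-T}(I+Z_nW')^{-1}.\tag{3}$$
Taking traces in (2) and iterating gives
$$1/T_{n+j}\le e^{Cj\tau}(1/T_n+Cj\tau),\qquad j\ge0.\tag{4}$$

## IV. Closed-Form MIMO AF Precoding with the Optimal Exponent

### A. Error-Dithering Precoding for Fully Unstable Plants

For a fully unstable plant, the equation $\widetilde A^TP+P\widetilde A=I$ has a solution $P\succ0$. In the coordinates $P^{1/2}x$, we have $\widetilde A+\widetilde A^T\succeq2aI$ for some $a>0$, so
$$\|A^{-1}\|\le e^{-a\tau}.\tag{5}$$
We use these coordinates whenever the plant is fully unstable. A precoder $F$ then corresponds to the physical precoder $FP^{1/2}$. Recursion (1) is preserved, and errors and gains change by bounded factors.

Dropping the slot index, define
$$r=\tau^{2/3},\quad t=\ell^{-24},\quad \xi=Ym,\quad\mu=\|Y\|,\quad s=\mu+r,\quad b^2=\tau^{16/9}+\mu^{5/2}.$$

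**Algorithm 1 (Error-Dithering Policy $\Omega_D$).** Select the first mode that applies.

- **Dormant Mode:** If $\mu\ge t$ or $s|m|\le\ell^{10}b$, set $J=0$.
- **Reset Mode:** If $s^2|m|^2>\ell^{12}(|\xi|^2+s)$, set $J=(\ell^{-5}sI-Y)_+$.
- **Dither Mode:** Otherwise set $J=\gamma\xi\xi^T$, where $\gamma=\min\{\ell^{-2},\,1/(\xi^T(tI-Y)^{-1}\xi)\}$.

If $\sigma_L<1$, use $F=0$. Otherwise use
$$F=U\,\mathrm{diag}(\sigma_1^{-1/2},\dots,\sigma_L^{-1/2})\,(J/2)^{1/2},$$
where $U$ holds the $L$ leading orthonormal eigenvectors of $H^\dagger H$.

When $\sigma_L\ge1$, this precoder delivers exactly $J$. Both active modes give $\|Y+J\|\le t$. Thus $\|F\|_F^2\le\mathrm{Tr}\,J\le Lt$, and the gain constraint holds for small $\tau$.

**Theorem 1 (Optimal Cost for Fully Unstable Plants).** Under Assumptions 1 and 2, suppose that every eigenvalue of $\widetilde A$ has positive real part. For all sufficiently small $\tau$, the policy $\Omega_D$ is admissible and
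$$c\,\tau^{4/9}\ell^{-1/3}\le\theta^*\le\theta(\Omega_D)\le C\,\tau^{4/9}\ell^{60}.$$
Its average gain satisfies $\langle\|F\|_F^2\rangle\le C\tau^{13/9}$.

*Proof:* See Appendix A for the upper bounds, and Appendices B and C for the lower bound. ∎

**Remark 2 (Origin of the Exponent).** The following picture is informal and is not used in the proofs. Dithering uses the channel noise to multiply the error by a random factor of mean almost one. This usually returns the error to a small level $\varepsilon$, and occasionally drives it to a large level $R$, where it is reset. Plant noise adds about $\tau/\varepsilon$ per slot to the mean absolute error, so resets have frequency $\tau/(\varepsilon R)$. Each reset costs $R^2$. With probability about $1/R$, it is also followed by $1/\tau$ slots with error of order one. The total $\varepsilon^2+\tau R/\varepsilon+1/(\varepsilon R^2)$ has its smallest order at $R=\tau^{-1/3}$ and $\varepsilon=\tau^{2/9}$.

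### B. Opportunistic Precoding for the Remaining Plants

**Algorithm 2 (Opportunistic Policy $\Omega_O$).** Let $p=(\tau/\ell)^{1/3}$, and define $\sigma_0$ by $\Pr[\sigma_1>\sigma_0]=p$. Divide the circle into $L$ equal sectors, and let $i$ index the sector containing the phase of $H_{11}$.

- **Dormant Mode:** If $\sigma_1\le\sigma_0$, use $F=0$.
- **Active Mode:** Otherwise send the $i$-th state coordinate on the strongest eigenchannel with gain $\bar F$.

**Theorem 2 (Optimal Cost for the Remaining Plants).** Under Assumptions 1 and 2, suppose that $\widetilde A$ has an eigenvalue with nonpositive real part. For all sufficiently small $\tau$, the policy $\Omega_O$ is admissible and
$$c\,(\tau/\ell)^{1/3}\le\theta^*\le\theta(\Omega_O)\le C\,(\tau/\ell)^{1/3}.$$
Admissibility and the upper bound also hold for fully unstable plants.

*Proof:* See Appendix D. ∎

### C. Comparison with the Baseline Structures

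**Theorem 3 (Limits of the Baseline Structures).** Under the hypotheses of Theorem 1, for all sufficiently small $\tau$:

- every full-gain threshold policy satisfies $\theta(\Omega)\ge c\,\tau^{1/3}/\ell$;
- every error-blind policy satisfies $\theta(\Omega)\ge c\,(\tau/\ell)^{1/3}$.

*Proof:* See Appendix E. ∎

Combining Theorems 1 and 3 gives the following.

**Corollary 1 (Performance Gap).** Under the same hypotheses, every policy $\Omega$ in either class satisfies
$$\theta(\Omega)-\theta^*\ge c\,\tau^{1/3}/\ell,\qquad \theta(\Omega)/\theta(\Omega_D)\ge c\,\tau^{-1/9}\ell^{-61}.$$

Thus no priority function gives the $\mathcal O(\tau)$ gap of [1, Theorem 2] for a fully unstable plant. This includes the plant simulated in [1], whose drift matrix $\left(\begin{smallmatrix}1&2\\-1&3\end{smallmatrix}\right)$ has eigenvalues $2\pm i$.

## V. Summary

For the Kalman receiver of [1], nondegenerate plant noise and Rayleigh fading, the optimal cost has exponent $4/9$ for fully unstable plants and $1/3$ for all others. Closed-form stationary precoders attain both exponents. The leading constants and the logarithmic factor in Theorem 1 remain open. The powers of $\ell$ in Algorithm 1 were chosen to simplify the proof, and we make no claim for moderate $\tau$ or for imperfect knowledge of $H_nF_n$.

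## Appendix A: Proof of the Upper Bounds in Theorem 1

Put $q=1/2-1/\ell$. For any fixed power $v$ of $\tau$ or of $\ell$, the numbers $v^q$ and $v^{1/2}$ agree up to constants.

**Lemma 1 (Contraction by Dithering).** Let $0\le\gamma\le\ell^{-2}$ and $X=1-\sqrt\gamma\,g$, where $g\sim\mathcal N(0,1)$. For $u,v\ge0$,
$$\mathbb E(uX^2+\ell^{-2}\gamma u+v)^q\le\Big(1-\frac{\gamma}{2\ell}\Big)(u+v)^q+\gamma v^q.$$

*Proof:* By homogeneity, take $u+v=1$. The variable $D=u(X^2-1+\ell^{-2}\gamma)\ge-1$ satisfies
$$\mathbb ED=\gamma u(1+\ell^{-2}),\qquad\mathbb ED^2\ge4\gamma u^2,\qquad\mathbb ED^3\le C\gamma^2u.$$
The function $(1+D)^q$ has negative fourth derivative, so it lies below its cubic Taylor polynomial. Therefore
$$\mathbb E(1+D)^q-1\le q\gamma u\big[1+C\ell^{-2}-2(1-q)u\big].$$
Since $2(1-q)=1+2/\ell$ and $u=1-v$, the right side is at most $\gamma(-u/(2\ell)+v/2)\le\gamma(-1/(2\ell)+v^q)$. ∎

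### A. The Lyapunov Function

By (2) and (5), $\|Y_{n+1}\|\le e^{-2a\tau}\|Z_n\|$. After a deterministic initial dormant period, $\mu<t$ therefore holds in every slot. We consider only those slots. Define
$$V_1=(|\xi|^2+b^2)^q,\quad V_2=(|\xi|^2+\mu)^q,\quad V_3=(s^2|m|^2+b^2)^q,\quad V=V_1+\frac{V_2}{2\ell}+\ell^{-8}V_3 .$$
A prime denotes the value after the measurement, obtained by replacing $(m,Y)$ with $(\Delta,Z)$. By (1),
$$\xi'=(\xi-\zeta)+Yw,\qquad \Delta=\Delta^\circ+\Lambda Yw,\qquad\Delta^\circ:=\Lambda(\xi-\zeta).$$
Given the state and the channel, $Z$ is fixed, while $w$ and $\zeta\sim\mathcal N(0,J)$ are independent. Let $V_i^\circ$ and $V^\circ$ be the values of $V_i'$ and $V'$ at $w=0$. Without transmission, they equal $V_i$ and $V$.

In both active modes, $b^{2q}\lesssim\ell^{-10}V_3$. Parts B and C treat a slot with $\sigma_L\ge1$, conditionally on the state and the channel.

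### B. Dither Mode

Let $\rho=m^TYm$, so that $|\xi|^2\le s\rho$. With $X$ as in Lemma 1,
$$\xi-\zeta=X\xi,\qquad\Delta^\circ=\frac{Xm}{1+\gamma\rho},\qquad\mu'\le\mu+\gamma|\xi|^2,\qquad s'\le s(1+\gamma\rho).\tag{6}$$
Thus $s'|\Delta^\circ|\le s|m||X|$. Since $\mu'\le t$, we also have $b'^2\le b^2+\ell^{-2}\gamma|\xi|^2$. Using $|\xi|\le s|m|$ and Lemma 1,
$$\mathbb EV_i^\circ\le\Big(1-\frac\gamma{2\ell}\Big)V_i+\gamma b^{2q},\qquad i=1,3.$$
Concavity gives $\mathbb EV_2^\circ-V_2\le2q\gamma|\xi|^2(|\xi|^2+\mu)^{q-1}\le\gamma V_1$. Consequently,
$$\mathbb EV_3^\circ\le V_3,\qquad\mathbb EV^\circ\le V-\tfrac14\gamma\ell^{-9}V_3.\tag{7}$$

The reset condition fails in this mode, so $|m||\xi|\le\ell^6(|\xi|^2+s)/s\le\ell^6(1+\rho)$. Hence $\Lambda Y=I-\gamma m\xi^T/(1+\gamma\rho)$ has norm at most $2\ell^6$. In every other case, $\|\Lambda Y\|\le1$.

Call a dither state *full* if $\gamma=\ell^{-2}$, and *clipped* otherwise. In a clipped state, $t=\|Y+\gamma\xi\xi^T\|\le\mu+|\xi|^2$. As $r\le t$, this gives
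$$s^2|m|^2\lesssim\ell^{12}(|\xi|^2+\mu),\qquad V_3\lesssim\ell^6V_2.\tag{8}$$

### C. Reset Mode

Put $\mu_0=\ell^{-5}s$. Then $Z\succeq\mu_0I$, $\mathrm{Tr}\,J\le L\mu_0$ and $\mu'=\max\{\mu,\mu_0\}$. In particular, $s'\le2s$ and $b'^2\le b^2+\mu_0$. The reset condition gives $\mu_0\le\ell^{-17}s^2|m|^2$ and
$$\mathbb E|\Delta^\circ|^2\le(|\xi|^2+L\mu_0)/\mu_0^2\lesssim\ell^{-2}|m|^2.\tag{9}$$
By Jensen's inequality, $\mathbb EV_3^\circ\lesssim\ell^{-1}V_3$. The expected increases of $V_1$ and $V_2$ are at most $C\mu_0^q\lesssim\ell^{-17/2}V_3$. Hence
$$\mathbb EV_3^\circ\le V_3,\qquad\mathbb EV^\circ\le V-\tfrac12\ell^{-8}V_3.\tag{10}$$

### D. Plant Noise and Time Update

By concavity, restoring $w$ adds at most
$$C\tau s'^2b'^{2q-2},\qquad C\tau\mu'^{1+q},\qquad C\ell^{12}\tau s'^2b'^{2q-2}$$
to the expectations of $V_1^\circ,V_2^\circ,V_3^\circ$, respectively. Moreover,
$$s'^2b'^{2q-2}\le2r^2\tau^{16(q-1)/9}+2\mu'^{(5q-1)/2}\lesssim\tau^{4/9}+\ell^{-6}\mu'^q.$$
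Let $\chi$ indicate a reset state or a full dither state, and let $p_0=\Pr[\sigma_L\ge1]>0$. We now also average over the channel. From (7), (10) and $\mu'^q\le V_2'$,
$$\mathbb EV'\le V-c\ell^{-11}\chi V_3+\mathcal E,\qquad \ell^{-8}\mathbb EV_3'\le\ell^{-8}V_3+\mathcal E,\tag{11}$$
where $\mathcal E=C\tau(\ell^4\tau^{4/9}+\ell^{-2}\mathbb EV_2')$.

By (3) and (5), $\|\Gamma_n\|\le e^{-a\tau}(1+C\tau t)\le e^{-a\tau/2}$. Passing to the next slot therefore does not increase $V_1$. It multiplies $V_2$ by at most $1-c\tau$, and $V_3$ by at most $1+C\tau$. Thus
$$V_{\rm next}\le V'-c\tau\ell^{-1}V_2'+C\tau\ell^{-8}V_3'.\tag{12}$$

If $\chi=0$, the state is dormant or clipped. Then $V_3\lesssim\ell^{10}b^{2q}$ or (8) applies, and in both cases
$$\ell^{-8}V_3\lesssim\ell^2\tau^{4/9}+\ell^{-2}V_2.\tag{13}$$
Combine (11)–(13), take expectations and sum over the slots. Note that $V_2$ is at most the previous slot's $V_2'$. The negative terms then absorb the terms of order $\tau\ell^{-2}V_2$, $\tau\ell^{-2}V_2'$ and $\tau\ell^{-8}\chi V_3$. Since $V\ge0$,
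$$\langle V_2\rangle\le\langle V_2'\rangle\lesssim\ell^5\tau^{4/9},\qquad\langle\chi V_3\rangle\lesssim\ell^{15}\tau^{13/9}.\tag{14}$$

### E. Gain and Estimation Error

Since $\mu\le\mu'\le t^{1-q}V_2'$, we have $\langle\mu'\rangle\lesssim\tau^{4/9}$. By (2), $\mathrm{Tr}\,Z_n-\mathrm{Tr}\,Y_{n+1}\lesssim\tau\mu_n'$. Telescoping gives
$$\langle\|F\|_F^2\rangle\le\langle\mathrm{Tr}\,J\rangle\lesssim\tau^{13/9}.$$
Also $\mathbb E|\xi_{n+1}|^2\le e^{-a\tau}\mathbb E(|\xi_n|^2+\mathrm{Tr}\,J_n+C\tau\mu_n^2)$. Hence $\sup_n\mathbb E|\xi_n|^2<\infty$ and $\langle|\xi|^2\rangle\lesssim\tau^{4/9}$.

Given the state and $\sigma_L\ge1$, we bound $\mathbb E|\Delta^\circ|^2$ as follows.

- *Dormant:* it equals $|m|^2\le\ell^{20}b^2/s^2\le\ell^{20}(\tau^{4/9}+V_2)$.
- *Reset:* it is at most $|m|^2/2$, by (9).
- *Full dither:* here $|m|^2\le\ell^{12}(1+\rho)/r$ and $1+\gamma\rho\ge\ell^{-2}(1+\rho)$. By (6), it is at most
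$$2\min\{|m|^2,\ell^{14}/r\}\le2|m|^{2q}(\ell^{14}/r)^{1-q}\lesssim\ell^7V_3/\tau .$$
- *Clipped dither:* here $1+\gamma\rho\ge s'/s\ge t/s$. By (6) and (8), it is at most $C\ell^{60}(|\xi|^2+\mu)$.

If $\sigma_L<1$, then $\Delta^\circ=m$. The plant noise adds at most $C\ell^{12}\tau$ in every case. Therefore
$$\mathbb E|\Delta_n|^2\le(1-p_0/2)e^{C\tau}\,\mathbb E|\Delta_{n-1}|^2+\mathbb ER_n,$$
where $\sup_n\mathbb ER_n<\infty$ and, by (14), $\langle R\rangle\lesssim\ell^{60}\tau^{4/9}$. The coefficient on the right is at most $1-p_0/4$. This proves admissibility and the cost bound. ∎

## Appendix B: Estimates for an Arbitrary Policy

Fix any plant and any policy, and put $\vartheta=\max\{\theta(\Omega),\tau\}$. Every claimed lower bound exceeds $\tau$, so it suffices to prove it for $\vartheta$. We may assume $\vartheta\le\tau^{1/3}$.

Let $\mathcal F_n$ contain the history through slot $n$, excluding $w_n$. Let $\mathcal G_n$ be generated by $\mathcal F_{n-1}$ and $(w_{n-1},H_n,F_n)$. Given $\mathcal G_n$, we have $\zeta_n\sim\mathcal N(0,J_n)$. In each slot, define
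$$M=\Sigma-\Lambda,\quad d=\Lambda Je=MYe,\quad G=e^TYMYe,\quad Q=|d|^2+\mathrm{Tr}(\Lambda J\Lambda).$$
Then $\Delta=e-d-\Lambda\zeta$, so $Q_n=\mathbb E[|\Delta_n-e_n|^2\mid\mathcal G_n]$. Also $M-\Lambda J\Lambda=MYM$. Thus, for every vector $u$,
$$\langle|\Delta|^2+|m|^2+|e|^2+Q\rangle\lesssim\vartheta,\qquad \Lambda J\Lambda\preceq M,\qquad|u^Td|^2\le(u^TMu)\,G.\tag{15}$$

**Lemma 2 (Price of Precision).** $\langle T\rangle\lesssim\sqrt{\ell\vartheta/\tau}$ and $\langle\mathbf 1\{T>\tau^{-1/3}\}\rangle\lesssim\ell\vartheta\tau^{-1/3}$.

*Proof:* The variable $\|H\|_F^2\ge\sigma_1$ has a gamma law with unit scale, so $\mathbb E[\sigma_1\mathbf 1\{\sigma_1>2\ell\}]\lesssim\tau$. Since $\mathrm{Tr}\,J\le2\sigma_1\|F\|_F^2$, it follows that $\langle\mathrm{Tr}\,J\rangle\lesssim\ell\vartheta$.

Write $g(T)=\min\{\tau T^2,T\}$. The upper bound in (2) gives
$$\mathrm{Tr}\,Y_{n+1}\le e^{C\tau}(T_n-c\,g(T_n))\le T_n+C\tau-c\,g(T_n).$$
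Telescoping yields $\langle g(T)\rangle\lesssim\ell\vartheta$. The first claim follows from $T\le\sqrt{g(T)/\tau}+g(T)$, and the second from Markov's inequality. ∎

**Lemma 3 (Information Balance).** Put
$$\rho_n=\Delta_n^TZ_n\Delta_n,\qquad I_n=\mathrm{Tr}(\Lambda_nJ_n+Y_nW),\qquad h_n=\log\det(I+\tau^{-2}Z_n).$$
For $n\ge2$,
$$\mathbb E\Big[\exp\Big(\frac{\rho_n-\rho_{n-1}}4+\frac{G_n}8-\frac{I_n}2\Big)\,\Big|\,\mathcal F_{n-1}\Big]\le1,\tag{16}$$
$$I_n\le h_n-h_{n-1}+C\tau(1+T_{n-1})+\tau^2Q_n.\tag{17}$$

*Proof:* For $g\sim\mathcal N(0,K)$ with $K\prec I$,
$$\mathbb Ee^{|v+g|^2/4}=\frac{\exp(v^T(I-K/2)^{-1}v/4)}{\det(I-K/2)^{1/2}}\le\exp\Big(\frac{|v|^2+v^T(I-K)^{-1}v}8+\frac{\mathrm{Tr}\,K}2\Big).$$
Apply this first given $\mathcal G_n$, with $v=\Lambda^{1/2}Ye$ and $K=\Lambda^{1/2}J\Lambda^{1/2}$. Here $v^T(I-K)^{-1}v=e^TYe$ and $|v|^2=e^TYe-G$. Then apply it given $\mathcal F_{n-1}$, with $v=Y^{1/2}m$ and $K=Y^{1/2}WY^{1/2}$. Here $|v|^2\le v^T(I-K)^{-1}v=\rho_{n-1}$. Together these prove (16).

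Next, $\Lambda\preceq(Z+\tau^2I)^{-1}+\tau^2\Lambda^2$. By concavity of $\log\det$,
$$\mathrm{Tr}(\Lambda_nJ_n)\le h_n-\log\det(I+\tau^{-2}Y_n)+\tau^2Q_n.$$
By (2), the subtracted term is at least $h_{n-1}-C\tau(1+T_{n-1})$, and $\mathrm{Tr}(Y_nW)\lesssim\tau T_{n-1}$. This proves (17). ∎

Finally, let $\varepsilon^2\ge\tau$ and $f(x)=\sqrt{\varepsilon^2+x^2}$. This function is convex and 1-Lipschitz, and $f''\ge c/\varepsilon$ on $[-2\varepsilon,2\varepsilon]$. Let $u$ be $\mathcal F_{n-1}$-measurable with $1/2\le|u|\le2$. The variable $u^Tw_{n-1}$ is conditionally centered Gaussian with variance of order $\tau$. Taylor's formula and convexity give
$$\mathbb E[f(u^Te_n)\mid\mathcal F_{n-1}]\ge f(u^Tm_n)+\frac{c\tau}\varepsilon\mathbf 1\{|u^Tm_n|\le\varepsilon\},\tag{18}$$
$$f(u^T\Delta_n)\ge f(u^Te_n)-|u^Td_n|-f'(u^Te_n)\,u^T\Lambda_n\zeta_n.\tag{19}$$
In particular, for a fixed unit vector $v$,
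$$\mathbb E\big[f(v^T\Delta_n)-f(v^T\Delta_{n-1})+|v^Td_n|\,\big|\,\mathcal F_{n-1}\big]\ge\frac{c\tau}\varepsilon\mathbf 1\{|m_n|\le\varepsilon\}-C\tau|\Delta_{n-1}|.\tag{20}$$
Whenever we use (20), we take $\varepsilon^2=C_0\vartheta$, with $C_0\ge1$ a constant large enough that $\langle\mathbf 1\{|m|>\varepsilon\}\rangle\le1/4$.

## Appendix C: Proof of the Lower Bound in Theorem 1

We first show that a policy with small cost rarely has $T_n$ above $\tau^{2/3}$. We then show that such low precision cannot keep the error small.

### A. Time Spent at a Given Precision

**Lemma 4.** For $\tau^{1/3}\le\kappa\le\tau^{-1/3}$, we have $\langle\mathbf 1\{\kappa\le T\le2\kappa\}\rangle\lesssim\ell\vartheta(\kappa+1/\kappa)$.

*Proof:* For small constants $c_1,c_2$, chosen in that order, put
$$N=\Big\lfloor\frac{c_1}{(1+\kappa)\tau}\Big\rfloor,\qquad\varepsilon=\frac{c_2\sqrt{\kappa/\ell}}{1+\kappa},\qquad E_n=\{T_n\ge\kappa,\ T_{n+N}\le2\kappa\}.$$
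Then $\varepsilon^2\ge\tau$. We have
$$\mathbf 1\{\kappa\le T_n\le2\kappa\}\le\mathbf 1_{E_n}+\mathbf 1\{T_n\le2\kappa\}-\mathbf 1\{T_{n+N}\le2\kappa\}.$$
The last two terms telescope, so it suffices to bound $\langle\mathbf 1_E\rangle$. By (4), on $E_n$ we have $T_k\le4\kappa$ for $n\le k\le n+N$. Sums below run over $n<k\le n+N$.

*1) Covariance budget.* Let $v_n$ be a leading unit eigenvector of $Z_n$, and put $v_k=(A^{-T})^{k-n}v_n$ and $X_k=v_k^T\Delta_k$. Then $1/2\le|v_k|\le2$ and $v_k^Tm_k=X_{k-1}$. Telescoping (1) shows that, on $\{T_n\ge\kappa\}$,
$$\sum v_k^TM_kv_k\le v_n^T\Lambda_nv_n+CN\tau\lesssim1/\kappa.\tag{21}$$

*2) Drift bound.* By (16) and Markov's inequality, outside an event of probability at most $\tau$,
$$\sum G_k\le2\rho_n+4\sum I_k+8\ell.$$
On $E_n$, (17) gives $\sum I_k\lesssim\ell+\tau^2\sum Q_k$. The event $\tau^2\sum Q_k>1$ has average probability at most $C\tau$. On $E_n$, the event $\rho_n>1$ forces $|\Delta_n|^2>1/(4\kappa)$, which has average probability at most $C\kappa\vartheta$. On $E_n$ and outside these three events, (15) and (21) give
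$$\sum|v_k^Td_k|\lesssim\sqrt{\ell/\kappa}.$$

*3) Growth of the error.* Summing (18) and (19), for $n\le j\le n+N$,
$$f(X_j)\ge\frac{c\tau}\varepsilon\,\#\{n\le k<j:|X_k|\le\varepsilon\}-\sum|v_k^Td_k|+\mathcal M_j.\tag{22}$$
The martingale $\mathcal M$ has two increments per slot. The first is $f(v_k^Te_k)$ minus its conditional mean. By Gaussian concentration, it is conditionally sub-Gaussian with variance parameter $v_k^TWv_k$. The second is the last term of (19), which is conditionally Gaussian with variance at most $v_k^TM_kv_k$.

On $\{T_n\ge\kappa\}$, these parameters sum to at most $C/\kappa$. The exponential maximal inequality then gives $\min_j\mathcal M_j\ge-C\sqrt{\ell/\kappa}$ outside a fourth event, of probability at most $\tau$.

Suppose that $E_n$ holds and none of the four events occurs. If at least $N/2+1$ indices in $[n,n+N]$ satisfy $|X_k|\le\varepsilon$, apply (22) at the last one. This gives
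$$cN\tau/\varepsilon\le2\varepsilon+C\sqrt{\ell/\kappa}.$$
But $N\tau/\varepsilon\gtrsim c_2^{-1}\sqrt{\ell/\kappa}$ and $\varepsilon\le\sqrt{\ell/\kappa}$, so this is impossible for small $c_2$. Hence $\sum_{k=n}^{n+N}|\Delta_k|^2\ge N\varepsilon^2/8$. Markov's inequality now gives
$$\langle\mathbf 1_E\rangle\lesssim\vartheta/\varepsilon^2+\kappa\vartheta+\tau\lesssim\ell\vartheta(\kappa+1/\kappa).\qquad∎$$

### B. Comparison of Precision Levels

**Lemma 5.** For a fully unstable plant, let $\Theta=\langle Te^{-T/8}\rangle$. For $0<\kappa\le1$,
$$\langle\mathbf 1\{\kappa\le T\le2\kappa\}\rangle\lesssim(\Theta+\vartheta)/\sqrt\kappa.$$

*Proof:* For $\eta\in\mathbb R^L$ and $T\ge0$, define
$$\varphi_\kappa(\eta,T)=\sqrt\kappa\exp\Big(-\frac{|\eta|}{\sqrt\kappa}-\frac T{2\kappa}\Big),\qquad\Phi=\varphi_1-\varphi_\kappa\in[0,1].$$

*1) A supermartingale inequality.* We claim that, for $g\sim\mathcal N(0,K)$,
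$$\mathbb E\,\Phi(\eta+g,T+\mathrm{Tr}\,K)\le\Phi(\eta,T).\tag{23}$$
Write $R=|\eta|$, $\beta=\kappa^{-1/2}$ and $E_\beta=e^{-\beta R-\beta^2T/2}$. Then
$$\Phi_R=E_\beta-E_1,\qquad\Phi_{RR}=E_1-\beta E_\beta=-2\Phi_T.$$
Since $(1+x)e^{-x}$ decreases for $x\ge0$, we have $(1+\beta R)E_\beta\le(1+R)E_1$. Equivalently, $\Phi_R/R\le\Phi_{RR}$. Thus $\nabla_\eta^2\Phi\preceq-2\Phi_TI$ away from the origin, in every dimension.

Now apply Itô's formula along a Brownian motion with covariance $K$ over unit time. To avoid the origin, append a constant nonzero coordinate to $\eta$ and then let it tend to zero. This proves (23).

*2) One slot.* Put $\eta_n=Z_n\Delta_n$, and write $(\eta,T)=(\eta_n,T_n)$. Define
$$\eta'=\Gamma_n\eta,\qquad T'=\mathrm{Tr}(Y_{n+1}-Y_{n+1}WY_{n+1})=\mathrm{Tr}(\Gamma_nZ_n\Gamma_n^T).$$
We have $\eta_{n+1}=\eta'+Y_{n+1}w_n-\zeta_{n+1}$. Two applications of (23) give
$$\mathbb E[\Phi(\eta_{n+1},T_{n+1})\mid\mathcal F_n]\le\Phi(\eta',T').$$

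Suppose first that $T\le\tau^{-1/2}$. By (2), (3) and (5),
$$|\eta'-\eta|\lesssim\tau(1+T)|\eta|,\qquad c\tau T\le T-T'\le C\tau(1+T)T.$$
In particular, $T'\ge2T/3$, and so
$$\varphi_1(\eta',T')-\varphi_1(\eta,T)\lesssim\tau(T+|\eta|)e^{-T/4}.$$
Convexity of the exponential gives
$$\varphi_\kappa(\eta',T')-\varphi_\kappa(\eta,T)\ge\varphi_\kappa(\eta,T)\Big(\frac{T-T'}{2\kappa}-\frac{|\eta'-\eta|}{\sqrt\kappa}\Big).$$
Here $\varphi_\kappa/\sqrt\kappa\le e^{-T/2}$ always, and $\varphi_\kappa\ge e^{-1}(\sqrt\kappa-|\eta|)$ when $T\le2\kappa$. Therefore
$$\mathbb E[\Phi(\eta_{n+1},T_{n+1})\mid\mathcal F_n]-\Phi(\eta,T)\le C\tau(T+|\eta|)e^{-T/4}-c\tau\sqrt\kappa\,\mathbf 1\{\kappa\le T\le2\kappa\}+\tau^2.$$

This inequality also holds for $T>\tau^{-1/2}$. In that case, (4) gives $T_{n+1}\ge c\tau^{-1/2}$, so $\Phi(\eta_{n+1},T_{n+1})\le\tau^2$.

Finally, $|\eta|\le T|\Delta|$ implies $(T+|\eta|)e^{-T/4}\lesssim Te^{-T/8}+|\Delta|^2$. Averaging over $n$ proves the lemma. ∎

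We now bound $\Theta$ by splitting the range of $T$ into dyadic intervals. The ranges $T<\tau$ and $T>\tau^{-1/3}$ contribute at most $C\tau$. Use Lemma 5 below a constant level $\kappa_0$, and Lemma 4 above it. This gives
$$\Theta\le C\sqrt{\kappa_0}\,(\Theta+\vartheta)+C(\kappa_0)\,\ell\vartheta .$$
Choosing $\kappa_0$ small yields $\Theta\lesssim\ell\vartheta$.

Now sum Lemma 5 over dyadic levels below $1$, sum Lemma 4 between $1$ and $\tau^{-1/3}$, and use Lemma 2 above that. For each fixed $c_0>0$, we obtain
$$\langle\mathbf 1\{T\ge c_0\tau^{2/3}\}\rangle\lesssim\ell\vartheta\tau^{-1/3}.\tag{24}$$

### C. Completion of the Proof

We may assume $\vartheta\le\tau^{4/9}$. Let $N=\lfloor1/\tau\rfloor$ and $r=\tau^{2/3}$. Let $D_n$ be the event that $T_k>r$ for some $n<k\le n+N$. Let $\nu$ be the first such $k$, or $n+N$ if there is none.

By (4), $D_n$ implies $T_{n+N}\ge cr$. Hence (24) gives
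$$\pi:=\langle\mathbf 1_D\rangle\lesssim\ell\vartheta\tau^{-1/3},$$
and in particular $\pi\le1/4$.

Sum (20) over $n<k\le\nu$. This is valid because $\{k\le\nu\}\in\mathcal F_{k-1}$. We obtain
$$\frac{c\tau}\varepsilon\sum_{k=n+1}^{n+N}\big(1-\Pr[D_n]-\Pr[|m_k|>\varepsilon]\big)\le\varepsilon+\mathbb E|\Delta_\nu|+\mathbb E\sum_{k=n+1}^{\nu}|d_k|+C\tau\sum_{k=n}^{n+N-1}\mathbb E|\Delta_k|.$$
Average over $n$. The left side is at least $c/\varepsilon$. The right side has three kinds of terms.

- In slots with $T_k\le r$, we have $|d_k|\le\|\Lambda_kJ_k^{1/2}\|_F\,|J_k^{1/2}e_k|\le\sqrt{rQ_k}\,|e_k|$. By (15), these contribute at most $CN\sqrt r\,\vartheta$.
- On $D_n$, bound $|d_\nu|+|\Delta_\nu|$ by $\big(2\sum_{k=n+1}^{n+N}(Q_k+|\Delta_k|^2)\big)^{1/2}$. By Cauchy–Schwarz, this contributes at most $C\sqrt{\pi N\vartheta}$.
- The remaining terms, including $|\Delta_{n+N}|$ outside $D_n$, contribute at most $C\sqrt\vartheta$.

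Thus
$$\vartheta^{-1/2}\lesssim\sqrt\vartheta+N\sqrt r\,\vartheta+\sqrt{\pi N\vartheta}\lesssim\sqrt\vartheta+\sqrt\ell\,\vartheta\tau^{-2/3}.$$
The term $\sqrt\vartheta$ is absorbed on the left, so $\vartheta^3\gtrsim\tau^{4/3}/\ell$. ∎

## Appendix D: Proof of Theorem 2

### A. Upper Bound

Since $\sigma_1\ge|H_{11}|^2$, we have $\sigma_0\ge\log(1/p)\ge\ell/3$. The law of $H$ is invariant under a common phase rotation, so $i$ is uniform and independent of $\sigma_1$. In an active slot, the controller observes the $i$-th state coordinate with noise variance $1/(2\bar F\sigma_1)\lesssim1/\ell$.

The policy is error-blind. Given the channels, the Kalman filter is therefore the minimum mean square error estimator. Compare it with the estimator that moves the $i$-th coordinate of its prediction a fraction $k=p\ell$ toward the observation. The mean square error $\delta_n$ of that estimator satisfies
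$$\delta_n\le(1-pk/L)(e^{C\tau}\delta_{n-1}+C\tau)+Cpk^2/\ell,\qquad\delta_0=0.$$
Since $pk=\tau/p\gg\tau$, we get $\sup_n\delta_n\lesssim\tau/(pk)+k/\ell=2p$. The average gain is $\bar Fp$. This proves admissibility and the upper bound for every plant.

### B. Lower Bound

There is a complex unit vector $u$ with $u^\dagger A=\alpha u^\dagger$ and $|\alpha|\le1$. Then $u^\dagger\Sigma_{n+1}u\le u^\dagger\Lambda_nu+C\tau$, and telescoping gives $\langle u^\dagger Mu\rangle\lesssim\tau$.

Choose the phase of $u$ so that $|\mathrm{Re}\,u|^2\ge1/2$, and put $v=\mathrm{Re}\,u/|\mathrm{Re}\,u|$. Since $M$ is real and positive semidefinite, $\langle v^TMv\rangle\lesssim\tau$.

Jensen's inequality in (16) gives $\langle G\rangle\le4\langle I\rangle$. By (2), $T_n\le C/\tau+\mathrm{Tr}\,J_n$, so $\sup_n\mathbb Eh_n<\infty$. Hence (17) and Lemma 2 give $\langle G\rangle\lesssim\tau\sqrt{\ell\vartheta/\tau}$.

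Now average (20) over $n\le N$. The terminal term vanishes as $N\to\infty$, because finite average cost implies $\mathbb E|\Delta_N|=\mathcal O(\sqrt N)$. By (15),
$$\frac\tau{\sqrt\vartheta}\lesssim\tau\sqrt\vartheta+\sqrt{\langle v^TMv\rangle\langle G\rangle}\lesssim\tau(\ell\vartheta/\tau)^{1/4}.$$
Therefore $\vartheta^3\gtrsim\tau/\ell$. ∎

## Appendix E: Proof of Theorem 3

*1) Full-gain threshold policies.* Consider the $N=\lfloor1/\tau\rfloor$ slots after slot $n$. If the sensor is silent throughout, then
$$\Delta_{n+N}=A^N\Delta_n+\sum_{j=0}^{N-1}A^{N-1-j}w_{n+j}.$$
The sum is Gaussian, is independent of $\mathcal F_n$, and has covariance at least $cI$. For a small constant $c_3$, the right side therefore has norm at most $c_3$ with probability at most $1/4$. So the average probability of a silent window is at most $1/4+C\vartheta\le1/2$.

Each threshold is fixed before the channel is drawn. Given that the first transmission occurs in a specified slot, $\sigma_1$ therefore exceeds its median with probability at least $1/2$. In that case, $T\ge\mathrm{Tr}\,J\ge c$ in that slot, and (4) gives $T_{n+N}\ge c$. Hence $\langle\mathbf 1\{T\ge c\}\rangle\ge1/4$. By (24), $\vartheta\gtrsim\tau^{1/3}/\ell$.

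*2) Error-blind policies.* Given the channels and the independent randomness, $\Lambda_n$ is the true error covariance. Thus $\mathbb E|\Delta_n|^2=\mathbb E\,\mathrm{Tr}\,\Lambda_n\ge\mathbb E[1/T_n]$. Cauchy–Schwarz and Lemma 2 give
$$1\le\langle1/T\rangle\langle T\rangle\lesssim\vartheta\sqrt{\ell\vartheta/\tau},$$
so $\vartheta^3\gtrsim\tau/\ell$. ∎
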